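# Span-Constrained Planning through Robustness: A Tight Factor of Two for REGAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The REGAL algorithms for average-reward reinforcement learning search a confidence set for a Markov decision process (MDP) with high gain and small bias span. They were proposed in 2009, and neither an efficient method nor a hardness proof has been known for this search. Later algorithms solve relaxations whose solutions need not correspond to any plausible MDP. We determine the complexity of the search. We first eliminate the model: a function is the bias of a plausible MDP exactly when it lies between a robust and an optimistic regularized Bellman update. We then show that these two inequalities can be solved separately and their solutions merged. Given a span bound $H$, this yields in polynomial time a plausible MDP with span at most $2H$, whose gain is at least that of every plausible MDP with span at most $H$. Any factor below $2$ is NP-hard to achieve. The same threshold holds for the span-penalized problem and for finding a policy of bounded span in a known MDP. With discount factor $\gamma$, the threshold for the constrained problems is exactly $1+\gamma$.

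**Keywords:** reinforcement learning, average reward, bias span, robust Markov decision processes, regularization, hardness of approximation

## 1 Introduction

The difficulty of learning an average-reward MDP is commonly measured by the span of its optimal bias, which can be far smaller than its diameter. Bartlett and Tewari (2009) obtained regret bounds in terms of this span by restraining optimism. Given a confidence set $\mathcal U$, their algorithms select a model by solving

$$\max_{M\in\mathcal U}\ g(M)\quad\text{s.t.}\quad \mathrm{sp}(h(M))\le H, \tag{REGAL.C}$$

or its penalized form

$$\max_{M\in\mathcal U}\ g(M)-\lambda\,\mathrm{sp}(h(M)), \tag{REGAL}$$

where the gain $g(M)$ and the bias $h(M)$ solve the optimality equation of $M$. They gave no procedure for either problem.

Fruit et al. (2018) studied a variant that asks for the best *policy* of bounded span. They solved it under contraction, unichain and feasibility conditions, and their learning algorithm SCAL modifies the confidence set so that these conditions hold. Qian et al. (2018) note that no solution is known for the original problem. Zurek and Chen (2025) meet the discounted version, and solve a relaxation in which rewards may be lowered. To our knowledge, the complexity of all the unrelaxed problems has remained open.

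We approach them from robust planning. Derman et al. (2021, 2023) showed that optimizing a Bellman update over a ball of models amounts to adding a value-dependent regularizer to the nominal update. They also showed that reward uncertainty alone adds no such dependence, so it is as easy to handle as a regularized MDP. We write our updates in their regularized form. We replace the search over models by a search over pairs $(g,h)$ such that

$$T^-h\ \le\ g+h\ \le\ T^+h, \tag{1}$$

where $T^-$ subtracts the regularizer and $T^+$ adds it. The known relaxations keep only the right inequality. For REGAL, the discarded left inequality is the Bellman inequality of a robust MDP. We solve it by repeatedly freezing a value-dependent term, which leaves a problem resembling the reward-only case.

Our contributions are the following. (i) We show that solutions of the two halves of (1) can be merged into a solution of both, at the price of adding their spans. (ii) We obtain a polynomial-time algorithm for (REGAL.C) that loses nothing in gain and at most a factor $2$ in span. It needs no assumption on the chain structure. (iii) We extend it to the penalized problem, to policy selection, and to discounting, where the factor becomes $1+\gamma$. (iv) We prove that each factor is optimal unless P = NP. In particular, (REGAL.C) and (REGAL) are NP-hard.

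## 2 Preliminaries

We first fix notation and describe the average and discounted criteria in a common form. We then define the uncertainty sets and the planning problems.

### 2.1 Notations

The state space $\mathcal S$ has $n$ elements, and each state $s$ has a finite action set $\mathcal A_s$. Inequalities, maxima and minima between functions are pointwise. Scalars are identified with constant functions. The span of $h\in\mathbb R^{\mathcal S}$ is $\mathrm{sp}(h):=\max_s h(s)-\min_s h(s)$. All input numbers are rational and written in binary.

### 2.2 MDPs, gain and bias

Fix $\gamma\in(0,1]$. A model $M=(P,r)$ consists of transition distributions $P_{sa}$ and rewards $r_{sa}\in[0,1]$. Policies are stationary and may be randomized. The Bellman operators are

$$T_Mh(s):=\max_a\{r_{sa}+\gamma\langle P_{sa},h\rangle\},\qquad T_M^\pi h(s):=\sum_a\pi_s(a)\big(r_{sa}+\gamma\langle P_{sa},h\rangle\big).$$

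A pair $(g,h)\in\mathbb R\times\mathbb R^{\mathcal S}$ *solves* such an operator $T$ if $g+h=Th$. Its *performance* is the function

$$J(g,h):=g+(1-\gamma)h.$$

When $\gamma=1$, the performance is the gain $g\in[0,1]$, and we call $h$ a bias. A solution of $T_M$ exists whenever $M$ is weakly communicating. In a unichain model, $h$ is unique up to a constant (Puterman, 1994). Remark 1 discusses the non-unique case.

When $\gamma<1$, the value function is $v=h+g/(1-\gamma)$. Thus $J=(1-\gamma)v$ and $\mathrm{sp}(h)=\mathrm{sp}(v)$.

### 2.3 Uncertainty sets

The set of plausible models is

$$\mathcal U=\prod_{s,a}\big(\mathcal P_{sa}\times[r^-_{sa},r^+_{sa}]\big),\qquad \mathcal P_{sa}=(\hat p_{sa}+\mathcal D_{sa})\cap\mathbb R_+^{\mathcal S}.$$

Here $\hat p_{sa}$ is a nominal distribution, and $\mathcal D_{sa}$ consists of the vectors $\xi$ with $\langle\xi,1\rangle=0$ that lie in one of the following:

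- a *ball*, $\|\xi\|_1\le2\eta_{sa}$, with radius $\eta_{sa}\ge0$;
- a *box*, $|\xi(s')|\le\beta_{sa}(s')$ for all $s'$, with $\beta_{sa}>0$.

Balls with known rewards are the setting of Bartlett and Tewari (2009). Boxes with Bernstein widths are used by Fruit et al. (2018). A single known MDP is the case $\eta=0$, $r^-=r^+$.

Set $\kappa:=n$ for balls, and $\kappa:=\max_{s,a}\|\beta_{sa}\|_1/\min_{s'}\beta_{sa}(s')$ for boxes. Below, *polynomial time* means polynomial in the input length and in $\kappa$. For balls this is the usual notion. For Bernstein boxes built from at most $N$ samples, $\kappa=O(n+\sqrt{nN})$.

### 2.4 The planning problems

We consider two problems, which differ in the pairs they allow.

- In **model selection**, $(g,h)$ is *admissible* if it solves $T_M$ for some $M\in\mathcal U$.
- In **policy selection**, $(g,h)$ is *admissible* if it solves $T_M^\pi$ for some $M\in\mathcal U$ and some policy $\pi$.

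We call $M$, or $(M,\pi)$, a *witness*. The constrained problem asks for an admissible pair of best performance subject to $\mathrm{sp}(h)\le H$. For $\gamma=1$, the penalized problem has value

$$\mathrm{OPT}_\lambda:=\sup\{g-\lambda\,\mathrm{sp}(h):(g,h)\text{ admissible}\}.$$

Model selection gives (REGAL.C) and (REGAL). Policy selection gives the problems considered by Fruit et al. (2018) and Zurek and Chen (2025).

## 3 From models to regularized operators

This section removes the witness from both problems. Proofs are in Appx. A.

The extreme plausible action values are

$$q^+_{sa}(h):=r^+_{sa}+\gamma\max_{p\in\mathcal P_{sa}}\langle p,h\rangle,\qquad q^-_{sa}(h):=r^-_{sa}+\gamma\min_{p\in\mathcal P_{sa}}\langle p,h\rangle.$$

Let $\Omega_{sa}$ be the support function of $\mathcal D_{sa}$. The next statement is the robustness-regularization equivalence, with the nonnegativity constraint dualized as in Iyengar (2005).

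**Proposition 1.** *For all $h\in\mathbb R^{\mathcal S}$,*

$$q^+_{sa}(h)=r^+_{sa}+\gamma\min_{y\ge h}\{\langle\hat p_{sa},y\rangle+\Omega_{sa}(y)\},\qquad q^-_{sa}(h)=r^-_{sa}+\gamma\max_{y\le h}\{\langle\hat p_{sa},y\rangle-\Omega_{sa}(y)\}.$$

*For a ball, $\Omega_{sa}(y)=\eta_{sa}\,\mathrm{sp}(y)$. For a box, $\Omega_{sa}(y)=\min_{c\in\mathbb R}\sum_{s'}\beta_{sa}(s')|y(s')-c|$.*

**Definition 1 (Upper and lower operators).** Let $T^+h(s):=\max_aq^+_{sa}(h)$, and

$$T^-h(s):=\begin{cases}\max_a q^-_{sa}(h)&\text{in model selection,}\\ \min_a q^-_{sa}(h)&\text{in policy selection.}\end{cases}$$

Both operators are monotone and satisfy $T^\pm(h+c)=T^\pm h+\gamma c$ for constants $c$. Moreover, $T^-\le T^+$. In model selection, $T^-$ is the robust Bellman optimality operator.

**Proposition 2 (Admissible pairs).** *A pair $(g,h)$ is admissible if and only if $T^-h\le g+h\le T^+h$. Given such a rational pair, a witness can be computed in polynomial time.*

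For fixed $g$, solutions of the right inequality are closed under pointwise maximum, while solutions of the left one are closed under pointwise minimum. Their intersection need not have either property. It is nevertheless possible to pass from separate solutions to a common one. For $g\in\mathbb R$ and $w\in\mathbb R^{\mathcal S}$, define

$$K(g,w):=\{h\in\mathbb R^{\mathcal S}: h\le w,\ \ g+h\le T^+h\}.$$

**Proposition 3 (Merging).** *Suppose that $u\in K(g,w)$ and $T^-w\le g+w$. Then $K(g,w)$ has a greatest element $h$. It satisfies $u\le h\le w$, and $(g,h)$ is admissible.*

Span truncation clips optimistic values at a constant level. The clipped value may then fall below the update of every plausible model. Prop. 3 shows that this cannot happen if we clip at a function $w$ that satisfies the lower inequality.

## 4 Planning under a span constraint

We now solve each half of (1) exactly and combine the results. Proofs are in Appx. B.

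### 4.1 The optimistic inequality

For $H\ge0$, let

$$\bar g(H):=\max\{g:\ g+u\le T^+u\ \text{ for some }u\in[-H,0]^{\mathcal S}\}.$$

The set $K(g,w)$ is not convex in general. Its greatest element can still be found by growing the set of states at which the bound $w$ is released.

**Proposition 4.** *The following can be done in polynomial time:*

*(i) given $g$ and $w$, decide whether $K(g,w)$ is empty, and if it is not, compute its greatest element;*

*(ii) given $H$, compute $\bar g(H)$.*

### 4.2 The robust inequality

In model selection, the lower inequality describes a two-player game, which is undiscounted when $\gamma=1$. We split each update into a fixed substochastic kernel and a value-dependent term. Freezing that term leaves an ordinary MDP with modified rewards. The worst-case kernel sends at least a fraction $1/\kappa$ of its free mass to a state of lowest value. As a result, solving the frozen problem is a $(1-1/\kappa)$-contraction for every $\gamma$.

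**Proposition 5.** *Given $g$, one can decide in polynomial time whether some $w$ satisfies $\min_s w(s)=0$ and $T^-w\le g+w$. If so, one can compute such a $w$ of least span in polynomial time.*

### 4.3 The algorithm

> **Algorithm 1: Span-constrained planning**
>
> **Input:** $\mathcal U$, $\gamma$, $H$.
>
> 1. Compute $g=\bar g(H)$.
> 2. Compute $w$ of least span with $\min_s w(s)=0$ and $T^-w\le g+w$. If there is none, or if $\mathrm{sp}(w)>\gamma H$, return *infeasible*.
> 3. Compute the greatest element $h$ of $K(g,w)$.
>
> **Return:** $(g,h)$ and a witness.

**Theorem 1 (Constrained planning).** *For both model and policy selection, and for every $\gamma\in(0,1]$, Alg. 1 runs in polynomial time. If it returns "infeasible", then no admissible pair has span at most $H$. Otherwise it returns an admissible pair such that*

$$\mathrm{sp}(h)\le(1+\gamma)H\qquad\text{and}\qquad J(g,h)\ge J(g',h')$$

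*for every admissible $(g',h')$ with $\mathrm{sp}(h')\le H$.*

For $\gamma=1$, suppose that the true MDP is plausible and has a bias of span at most $H$. The returned model is then plausible and optimistic, and it has a bias of span at most $2H$. These are the properties for which (REGAL.C) was designed, with $2H$ in place of $H$. For $\gamma<1$, the returned value dominates every feasible value at all states simultaneously.

The loss disappears when rewards may be lowered to zero, as in SCAL.

**Corollary 1.** *If $T^-0=0$, then Alg. 1 solves the constrained problem exactly.*

Running Alg. 1 for several values of $H$ handles the penalty.

**Theorem 2 (Penalized planning).** *Let $\gamma=1$ and $\lambda,\epsilon>0$, and suppose that an admissible pair exists. In time polynomial in the input length, $\kappa$ and $1/\epsilon$, one can compute an admissible pair and a witness such that*

$$g-\tfrac\lambda2\,\mathrm{sp}(h)\ \ge\ \mathrm{OPT}_\lambda-\epsilon.$$

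**Remark 1.** In a multichain model, the equation $g+h=Th$ may have solutions that differ by more than a constant. We accept any of them as a bias, since optimistic regret analyses use only the equation. One may instead require the particular bias $h^\circ:=\lim_{\gamma'\uparrow1}\big(v_{\gamma'}-g/(1-\gamma')\big)$, where $v_{\gamma'}$ is the discounted value. By monotonicity, $h-\max h\le v_{\gamma'}-g/(1-\gamma')\le h-\min h$, so $\mathrm{sp}(h^\circ)\le2\,\mathrm{sp}(h)$ (cf. Wei et al., 2020). Under that convention, Thm. 1 gives $2H$ when the witness is unichain and $4H$ in general. The lower bounds below hold under either convention.

## 5 Hardness of span-constrained planning

We next show that the factor lost in merging cannot be reduced. Proofs are in Appx. C.

**Theorem 3 (Tightness).** *Fix a rational $\gamma\in(0,1]$ and a constant $\rho<1+\gamma$. Given $\mathcal U$ and $H$, it is NP-hard to distinguish between the following cases:*

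- *some admissible pair has span at most $H$;*
- *every admissible pair has span greater than $\rho H$.*

*This holds in each of these settings:*

*(a) policy selection in a single known MDP;*

*(b) model selection with known transitions and reward intervals;*

*(c) for $\gamma=1$, model selection with known rewards and balls of a common radius $\eta$, for any sufficiently small fixed rational $\eta>0$.*

Setting (c) is that of Bartlett and Tewari (2009). Unless P = NP, the factor in Thm. 1 therefore cannot be improved, even if the guarantee on performance is dropped.

The reduction uses two kinds of states. States with reward $0$ maximize over a set of successors, and states with reward $1$ average over one. A small span requires every maximum to exceed every average by a margin. We encode satisfiability in this requirement, and enlarge the margin by composing the formula with itself.

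The penalized problem has no constraint that could be infeasible, and it is hard for the same reason.

**Corollary 2.** *Fix $\gamma=1$ and rationals $\lambda>0$ and $\rho\in[1,2)$. Set $\epsilon:=\frac\lambda2\big(\frac1\rho-\frac12\big)$. In settings (a) and (c), it is NP-hard to find an admissible pair with*

$$g-\tfrac\lambda\rho\,\mathrm{sp}(h)\ \ge\ \mathrm{OPT}_\lambda-\epsilon.$$

*In particular, (REGAL) is NP-hard to solve within additive error $\lambda/4$.*

The policies returned by Alg. 1 mix at most two actions per state. Some randomization is necessary for any constant factor.

**Proposition 6.** *Let $\gamma=1$ and fix any $\rho\ge1$. Given an MDP with positive transition probabilities, it is NP-hard to distinguish whether some deterministic policy has bias span at most $1$, or all deterministic policies have bias span greater than $\rho$.*

## 6 Related Work

The closest work is that of Fruit et al. (2018). Their ScOpt procedure iterates a truncated Bellman operator. It solves policy selection when the Bellman operator is a span contraction, policies are unichain, and the truncated updates are realized by policies. SCAL secures the last condition by adding zero rewards to the confidence set. Qian et al. (2018) use the same device, and Zurek and Chen (2025) also lower rewards. Cor. 1 solves this relaxed setting exactly, without contraction or unichain assumptions. Thms. 1 and 3 determine what is possible when rewards cannot be lowered.

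Boone and Zhang (2024) reach minimax regret with a tractable subroutine that avoids the REGAL problems. Our results concern those problems themselves, and we claim no new regret rate.

The regularized form of robust updates comes from Derman et al. (2021, 2023), who also characterize robust values as extreme solutions of regularized Bellman inequalities. Kumar et al. (2023) obtain the span regularizer for $\ell_1$ balls, whose dual already appears in Iyengar (2005). Neu and Pike-Burke (2020) develop the corresponding duality for optimism. These works optimize over the uncertainty set in one direction. A span constraint requires both directions at once.

The complexity of robust MDPs has recently received much attention. Asadi et al. (2026) and Zhong and Ye (2026) give strongly polynomial algorithms for a fixed discount factor. A recent preprint (arXiv:2612.22698) reports P-completeness of the discounted $(s,a)$-rectangular problem. We do not rely on these results, and we do not count the tractability of robust planning among our contributions. Prop. 5 is proved directly because we need an exact solution, without discounting and under a nonnegativity constraint.

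Several of our tools are classical. Prop. 3 is a sub- and supersolution argument in the manner of Tarski (1955). The growing active set in Prop. 4 follows methods for complementarity and obstacle problems (Chandrasekaran, 1970; Bokanowski et al., 2009). Prop. 5 uses least elements of polyhedra (Cottle and Veinott, 1972) and operator splitting (Porteus, 1975). Amplifying a gap by self-composition is familiar from min-max optimization (Kasperski and Zieliński, 2009).

## 7 Conclusion and future work

Optimism under a span constraint contains a robust planning problem. Solving the optimistic and robust parts separately gives a polynomial-time version of REGAL's model selection that at most doubles the span. Any smaller factor is NP-hard, and discounting moves this threshold to $1+\gamma$.

Two narrower questions remain. For the particular multichain bias of Remark 1, we only know that the threshold lies between $2$ and $4$. For discounted model selection with known rewards, our lower bound does not apply, and a factor below $1+\gamma$ may be possible.

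---

## Appendix

We use three standard facts (Schrijver, 1986, Chs. 6, 10 and 13). Here *size* means binary encoding length.

- **(F1)** Rational linear programs (LPs) can be solved in polynomial time. This includes detecting infeasibility and unboundedness.
- **(F2)** Consider a nonempty polyhedron in $\mathbb R^k$ defined by any number of inequalities, each of size at most $b$. Its vertices, the finite extreme values of its coordinates, and at least one of its points have size bounded by a fixed polynomial in $k$ and $b$.
- **(F3)** A rational with denominator at most $Q$ can be recovered in polynomial time from an approximation with error below $1/(2Q^2)$.

By (F2), the vertices of every $\mathcal P_{sa}$ have polynomial size.

We also use the greedy minimizers of $\langle p,x\rangle$ over $\mathcal P_{sa}$. Let $z$ be any state minimizing $x$.

- For a ball, start from $\hat p_{sa}$ and move mass $\min\{\eta_{sa},1-\hat p_{sa}(z)\}$ to $z$, taking it from the other states in decreasing order of $x$ (Jaksch et al., 2010).
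- For a box, start from $\max\{\hat p_{sa}-\beta_{sa},0\}$ and fill coordinates up to $\hat p_{sa}+\beta_{sa}$ in increasing order of $x$, beginning with $z$, until the total mass is $1$ (Givan et al., 2000).

## A From models to regularized operators

### A.1 Proof of Proposition 1

Omit the indices $s,a$. Dualizing the constraint $\hat p+\xi\ge0$ gives

$$\max_{p\in\mathcal P}\langle p,h\rangle=\min_{\mu\ge0}\max_{\xi\in\mathcal D}\langle\hat p+\xi,h+\mu\rangle=\min_{y\ge h}\{\langle\hat p,y\rangle+\Omega(y)\}.$$

Applying this to $-h$ gives the formula for $q^-$, since $\mathcal D=-\mathcal D$. Finally, dualize $\langle\xi,1\rangle=0$. For a ball this gives $\Omega(y)=\min_c2\eta\|y-c\|_\infty=\eta\,\mathrm{sp}(y)$. For a box it gives the stated weighted sum. ∎

### A.2 Proof of Proposition 2

Every plausible action value lies in $[q^-_{sa}(h),q^+_{sa}(h)]$, which proves necessity. Conversely, every number in that interval is attained by a convex combination of a minimizing and a maximizing pair $(p,r)$. These choices can be made independently for each $(s,a)$. Assume now that $T^-h\le g+h\le T^+h$.

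*Model selection.* Give $(s,a)$ the value $\min\{q^+_{sa}(h),\,g+h(s)\}$. It lies in the interval because $q^-_{sa}(h)\le T^-h(s)\le g+h(s)$. The maximum of these values over $a$ is $\min\{T^+h(s),g+h(s)\}=g+h(s)$.

*Policy selection.* Let $a^-$ attain $T^-h(s)$ and let $a^+$ attain $T^+h(s)$. If $a^-=a^+$, play this action and give it the value $g+h(s)$. Otherwise give the two actions the values $T^-h(s)$ and $T^+h(s)$, and mix them so that the mean is $g+h(s)$.

Both constructions take polynomial time. ∎

### A.3 Proof of Proposition 3

Let $h$ be the pointwise supremum of $K(g,w)$, so that $u\le h\le w$. Every $x\in K(g,w)$ satisfies $g+x\le T^+x\le T^+h$. Hence $g+h\le T^+h$, and $h$ is the greatest element.

Set $h':=\min\{w,T^+h-g\}$. Then $h'\ge h$, so $g+h'\le T^+h\le T^+h'$. Thus $h'\in K(g,w)$, which forces $h'=h$. It follows that

$$T^-h\le\min\{T^-w,\,T^+h\}\le\min\{g+w,\,T^+h\}=g+h.$$

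Prop. 2 shows that $(g,h)$ is admissible. ∎

## B Planning under a span constraint

### B.1 Proof of Proposition 4

*Proof of (i).* This part allows arbitrary rational rewards. Start with $G_0=\emptyset$ and $h_0=w$. At stage $k$, let

$$N_k:=\{s\notin G_k:\ T^+h_k(s)<g+h_k(s)\}.$$

If $N_k$ is empty, return $h_k$. Otherwise set $G_{k+1}:=G_k\cup N_k$ and let $h_{k+1}$ solve

$$\min_h\ \langle h,1\rangle\quad\text{s.t.}\quad h=w\text{ outside }G_{k+1},\qquad T^+h\le g+h\text{ on }G_{k+1}. \tag{2}$$

If (2) is unbounded, report that $K(g,w)$ is empty.

By Prop. 1, (2) is an LP of polynomial size: introduce a vector $y\ge h$ for each $(s,a)$ and linearize $\Omega_{sa}(y)$. Its coefficients do not involve earlier iterates. At most $n$ such programs are solved, so the procedure takes polynomial time.

For correctness we prove two properties by induction on $k$.

- **(I$_k$)** We have $h_k\le w$, with equality outside $G_k$. Moreover, $g+h_k=T^+h_k$ on $G_k$.
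- **(II$_k$)** Suppose that $g+x\le T^+x$ and $T^+y\le g+y$ on $G_k$, and that $x\le y$ outside $G_k$. Then $x\le y$ everywhere.

Both are immediate for $k=0$.

We first derive (II$_k$) from the properties (I$_j$), $j<k$. Suppose that $\delta:=\max_s(x(s)-y(s))>0$, and let $E\subseteq G_k$ be the set of maximizers. For $s\in E$, let $(p_s,r_s)$ attain $T^+x(s)$. Then

$$g+x(s)\le r_s+\gamma\langle p_s,x\rangle\le r_s+\gamma\langle p_s,y\rangle+\gamma\delta\le g+y(s)+\gamma\delta\le g+x(s).$$

All these inequalities are equalities. Hence $\gamma=1$, each $p_s$ is supported on $E$, and $g+x(s)=r_s+\langle p_s,x\rangle$. Let $\nu$ be a stationary distribution of the chain $(p_s)_{s\in E}$. Averaging under $\nu$ gives $\sum_s\nu(s)r_s=g$.

Let $j<k$ be the largest index such that $N_j$ meets the support of $\nu$. This support lies in $G_j\cup N_j$. On it,

$$r_s+\langle p_s,h_j\rangle\le T^+h_j(s)\le g+h_j(s),$$

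and the second inequality is strict on $N_j$. Averaging gives $\sum_s\nu(s)r_s<g$, a contradiction. This proves (II$_k$).

We next derive (I$_{k+1}$). Program (2) is feasible, since $h_k$ satisfies its constraints. By (II$_{k+1}$), every element of $K(g,w)$ lies below every feasible point. So if (2) is unbounded, $K(g,w)$ is indeed empty.

Otherwise, the optimal solution satisfies $g+h_{k+1}=T^+h_{k+1}$ on $G_{k+1}$. If a coordinate had slack, we could lower it by that slack, and monotonicity would preserve all constraints. Applying (II$_{k+1}$) to $x=h_{k+1}$ and $y=h_k$ gives $h_{k+1}\le h_k\le w$. This proves (I$_{k+1}$).

When $N_k$ is empty, (I$_k$) gives $h_k\in K(g,w)$, and (II$_k$) shows that it is the greatest element.

*Proof of (ii).* The pair $(g,u)=(0,0)$ is feasible in the definition of $\bar g(H)$, and every feasible pair has $g\le1+H$. By compactness, the maximum is attained and lies in $[0,1+H]$.

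We have $g\le\bar g(H)$ if and only if $K(g,0)$ is nonempty and its greatest element is at least $-H$. Part (i) decides this.

At an optimal pair $(g,u)$, fix for each $s$ an action and a vertex attaining $T^+u(s)$, with reward $r_s$ and distribution $p_s$. Then $\bar g(H)$ is the value of the LP

$$\max\{g:\ u\in[-H,0]^{\mathcal S},\ \ g+u(s)\le r_s+\gamma\langle p_s,u\rangle\ \text{ for all }s\}.$$

It therefore has polynomial size by (F2). Bisection followed by (F3) computes it exactly. ∎

### B.2 Proof of Proposition 5

Call $w$ *valid* if $\min_s w(s)=0$ and $T^-w\le g+w$.

**Policy selection.** The map $x\mapsto-T^-(-x)$ is an upper operator with rewards $-r^-_{sa}$. Apply Prop. 4(i) to it, with gain $-g$ and bound $0$, and change the sign of the result. This gives the least $w\ge0$ with $T^-w\le g+w$, if there is one. If any valid function exists, this least function is valid and has least span.

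**Model selection.** We proceed in four steps.

*Step 1: Splitting the update.* Define $\ell_{sa}:=\max\{\hat p_{sa}-\eta_{sa},0\}$ for a ball, and $\ell_{sa}:=\max\{\hat p_{sa}-\beta_{sa},0\}$ for a box. Every $p\in\mathcal P_{sa}$ satisfies $p\ge\ell_{sa}$. Set

$$m_{sa}:=1-\langle\ell_{sa},1\rangle,\qquad \psi_{sa}(x):=\min_{p\in\mathcal P_{sa}}\langle p-\ell_{sa},x\rangle.$$

Then $q^-_{sa}(x)=r^-_{sa}+\gamma\psi_{sa}(x)+\gamma\langle\ell_{sa},x\rangle$.

If $z$ minimizes $x$, the greedy minimizer $p$ satisfies

$$p(z)-\ell_{sa}(z)\ge m_{sa}/\kappa. \tag{3}$$

Indeed, for a ball the left side is at least $\min\{\eta_{sa},m_{sa}\}$, and $m_{sa}\le n\eta_{sa}$. For a box it is at least $\min\{\beta_{sa}(z),m_{sa}\}$, and $m_{sa}\le\|\beta_{sa}\|_1\le\kappa\beta_{sa}(z)$.

*Step 2: Freezing the value-dependent term.* Fix a state $z$. For $x\ge0$, write $\tilde x$ for $x$ with its $z$-th coordinate replaced by $0$. Define

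$$W(x):=\{w\ge0:\ g+w(s)\ge r^-_{sa}+\gamma\psi_{sa}(\tilde x)+\gamma\langle\ell_{sa},w\rangle\ \text{ for all }s,a\}.$$

This polyhedron is closed under pointwise minimum. If it is nonempty, minimizing $\langle w,1\rangle$ over it yields its least element, which we denote by $\Phi(x)$.

Let $x,y\ge0$ and $\delta\ge0$ satisfy $x\le y+\delta$, and put $\delta':=(1-1/\kappa)\delta$. The state $z$ minimizes $\tilde y$, and $\tilde x(z)=\tilde y(z)$. Evaluating the greedy minimizer for $\tilde y$ at $\tilde x$ and using (3), we get

$$\psi_{sa}(\tilde x)\le\psi_{sa}(\tilde y)+m_{sa}\delta'.$$

Now replace $(y,w)$ by $(x,w+\delta')$ in a constraint of $W(y)$. The left side increases by $\delta'$. The right side increases by at most $\gamma m_{sa}\delta'+\gamma(1-m_{sa})\delta'\le\delta'$. Therefore

$$W(y)+\delta'\subseteq W(x).$$

In particular, the sets $W(x)$ are either all empty or all nonempty. In the first case we discard $z$. In the second, $\Phi(x)\le\Phi(y)+\delta'$. Thus $\Phi$ is monotone and is a $(1-1/\kappa)$-contraction of $\mathbb R^{\mathcal S}_+$ in the supremum norm. Let $w_z$ be its fixed point.

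*Step 3: Identifying the solution.* If $w\in W(w)$, then $\Phi(w)\le w$. Iterating $\Phi$ gives

$$w\in W(w)\ \Longrightarrow\ w_z\le w. \tag{4}$$

For $w\ge0$ with $w(z)=0$, the condition $w\in W(w)$ is exactly $T^-w\le g+w$.

Suppose that a valid $w$ vanishes at $z$. Then $z$ is not discarded, and $0\le w_z\le w$ by (4). So $w_z(z)=0$. Since $w_z\in W(w_z)$, the function $w_z$ is valid, and its span is at most that of $w$. It therefore suffices to compute the at most $n$ functions $w_z$ and return a valid one of least span, if there is one.

*Step 4: Exact computation.* Choose vertices $p_{sa}$ attaining $\psi_{sa}(\tilde w_z)$, and consider the polyhedron

$$\{w\ge0:\ g+w(s)\ge r^-_{sa}+\gamma\langle p_{sa}-\ell_{sa},\tilde w\rangle+\gamma\langle\ell_{sa},w\rangle\ \text{ for all }s,a\}.$$

It contains $w_z$, and each of its points satisfies $w\in W(w)$. By (4), $w_z$ is its least element, and hence a vertex. By (F2), the numerators and denominators of $w_z$ are bounded by a computable integer $Q\ge2$ of polynomial size.

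Iterate $\Phi$ from $0$, rounding each iterate up to a multiple of $\tau:=1/(8\lceil\kappa\rceil Q^2)$. After $k$ steps the error is at most $(1-1/\kappa)^kQ+\kappa\tau$. This is below $1/(2Q^2)$ for some $k=O(\kappa\log Q)$. Every rounded iterate has polynomial size, and (F3) then recovers $w_z$. ∎

### B.3 Proof of Theorem 1

The running time follows from Props. 2, 4 and 5. Write $g=\bar g(H)$.

*The infeasibility report is correct.* Let $(g',h')$ be admissible, with $c:=\mathrm{sp}(h')\le H$. For any constant $b$, the pair $(g'-(1-\gamma)b,\ h'+b)$ has the same witness, span and performance. We may thus assume that $\max h'=0$ and $\min h'=-c$. Prop. 2 then gives $g'\le g$.

Set $w':=\max\{0,h'+\gamma c\}$. This function has minimum $0$ and maximum $\gamma c\le\gamma H$. It also satisfies $w'\le h'+c$. Hence

$$T^-w'\le T^-h'+\gamma c\le g'+h'+\gamma c\le g+w'.$$

So Step 2 does not report infeasibility.

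*The output is admissible and has small span.* Suppose that Step 2 succeeds. By definition of $\bar g(H)$, some $u\in[-H,0]^{\mathcal S}$ satisfies $g+u\le T^+u$. Since $u\le0\le w$, Prop. 3 applies. It shows that $(g,h)$ is admissible and that

$$-H\le u\le h\le w\le\gamma H. \tag{5}$$

*The output dominates.* Let $(g',h')$ be as above. If $\gamma=1$, we have already shown that $g\ge g'$. If $\gamma<1$, set $b:=(g-g')/(1-\gamma)\ge0$. Then $h'-b\le0\le w$, and

$$g+(h'-b)=g'+h'-\gamma b\le T^+h'-\gamma b=T^+(h'-b).$$

Thus $h'-b\in K(g,w)$, so $h'-b\le h$. Multiplying by $1-\gamma$ gives $J(g',h')\le J(g,h)$. ∎

### B.4 Proof of Corollary 1

Since $T^-0=0\le\bar g(H)$, Step 2 returns $w=0$. By (5), $\mathrm{sp}(h)\le H$. The output is therefore feasible, and it is optimal by Thm. 1. ∎

### B.5 Proof of Theorem 2

Say that Alg. 1 *succeeds* if it does not report infeasibility. Since $\bar g$ is nondecreasing, success at $H$ implies success at every larger bound.

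Take any admissible pair, and fix the optimizing actions and vertices in its two inequalities (1). For the lower inequality in model selection, fix one minimizing vertex for every $(s,a)$. This gives a feasible linear system in $(g,h)$ whose solutions are all admissible. By (F2), some admissible pair has polynomial size. So Alg. 1 succeeds for some $H$ of polynomial size.

Put $\delta:=\epsilon/\lambda$. By doubling and bisection, find the least integer $j_0\ge0$ such that Alg. 1 succeeds at $j_0\delta$. Run it at $H=j\delta$ for $j_0\le j\le j_0+\lceil1/\epsilon\rceil$, obtaining pairs $(g_j,h_j)$. Return the one that maximizes $g_j-\frac\lambda2\mathrm{sp}(h_j)$.

Let $(g',h')$ be admissible and set $j:=\lceil\mathrm{sp}(h')/\delta\rceil$. Thm. 1 gives $j\ge j_0$. If $j$ is in the range considered, then

$$g_j-\tfrac\lambda2\mathrm{sp}(h_j)\ge g'-\lambda j\delta\ge g'-\lambda\,\mathrm{sp}(h')-\epsilon.$$

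Otherwise $\mathrm{sp}(h')>(j_0+1/\epsilon)\delta$. As gains lie in $[0,1]$,

$$g'-\lambda\,\mathrm{sp}(h')<-\lambda j_0\delta\le g_{j_0}-\tfrac\lambda2\mathrm{sp}(h_{j_0}).$$

Taking the supremum over $(g',h')$ finishes the proof. ∎

## C Hardness of span-constrained planning

### C.1 Proof of Theorem 3

We reduce from 3-SAT. Let $X$ be the set of all literals over the variables of a formula. Let $\mathcal C$ be its clauses, viewed as nonempty subsets of $X$, and let $\mathcal B$ be the family of complementary pairs $\{x,\bar x\}$.

For a family $\mathcal F$ of subsets of $X$, define families $\mathcal F^t$ of subsets of $X^t$ by $\mathcal F^1:=\mathcal F$ and

$$\mathcal F^t:=\Big\{\bigcup_{x\in F}\{x\}\times F_x\ :\ F\in\mathcal F,\ \ F_x\in\mathcal F^{t-1}\text{ for each }x\in F\Big\}.$$

For $\mathcal F\in\{\mathcal B,\mathcal C\}$ we have $|\mathcal F^t|\le|\mathcal F|\,|\mathcal F^{t-1}|^3$. Both families can thus be listed in polynomial time when $t$ is fixed. Every member of $\mathcal B^t$ has $2^t$ elements.

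**Lemma 1.** *(i) If the formula is satisfiable, some $Z\subseteq X^t$ meets every member of $\mathcal C^t$ and meets every member of $\mathcal B^t$ in exactly one point.*

*(ii) If it is unsatisfiable, every $Z\subseteq X^t$ that meets all members of $\mathcal C^t$ contains a member of $\mathcal B^t$.*

*Proof.* (i) Let $Y$ be the true literals of a satisfying assignment. It meets every clause and contains exactly one literal of every pair. By induction on $t$, the product $Z=Y^t$ has the required properties.

(ii) For $t=1$, a set of literals that meets every clause and contains no complementary pair would extend to a satisfying assignment.

For $t>1$, let $Z_x:=\{y:(x,y)\in Z\}$. Let $Y$ be the set of literals $x$ such that $Z_x$ meets every member of $\mathcal C^{t-1}$. Suppose that $Y$ misses a clause $C$. For each $x\in C$, choose $C_x\in\mathcal C^{t-1}$ disjoint from $Z_x$. Then $\bigcup_{x\in C}\{x\}\times C_x$ is a member of $\mathcal C^t$ disjoint from $Z$, a contradiction.

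Hence $Y$ meets every clause, and by the case $t=1$ it contains a pair $\{x,\bar x\}$. By induction, $Z_x$ and $Z_{\bar x}$ each contain a member of $\mathcal B^{t-1}$. Together they give a member of $\mathcal B^t$ inside $Z$. ∎

**Construction.** Set $d:=1/(1+\gamma)$ and $g_0:=\gamma d$, so that $g_0+d=1$. The nominal MDP has the following states, all regarded as distinct.

| State | Reward | Nominal transition |
|---|---|---|
| $o$ | $g_0$ | to $o$ |
| $o'$ | $1$ | to $o$ |
| $C\in\mathcal C^t$ | $0$ | one action for each $x\in C$, leading to $x$ |
| $B\in\mathcal B^t$ | $1$ | to a uniformly random $x\in B$ |
| $x\in X^t$ | see below | see below |

The states $x\in X^t$ depend on the setting.

- In (a), $x$ has two actions leading to $o$, with rewards $g_0$ and $1$.
- In (b), $x$ has one action leading to $o$, with reward interval $[g_0,1]$.
- In (c), where $d=g_0=1/2$, $x$ has one action with reward $1/2$ and a nominal self-loop.

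In (c), every state-action pair has a ball of radius $\eta<1$. In (a) and (b), put $\eta=0$. Let $H:=d(1+2^{-t})$.

**Satisfiable formulas.** Take $Z$ from Lemma 1(i). In (a) and (b), choose reward $1$ at $x\in Z$ and reward $g_0$ at $x\notin Z$. In (c), move mass $\eta$ from the self-loop to $o'$ if $x\in Z$, and to $o$ otherwise. Keep all other transitions nominal. In (a), let the policy at $C$ choose an element of $C\cap Z$.

Substitution shows that this witness is solved by $g=g_0$ and

$$h(o)=h(C)=0,\qquad h(o')=d,\qquad h(x)=d\cdot\mathbb 1\{x\in Z\},\qquad h(B)=d(1+\gamma2^{-t}).$$

The span is at most $H$. Every policy of this model is absorbed in $o$, so $h$ is unique up to a constant.

**Unsatisfiable formulas.** Let $(g,h)$ be any admissible pair. Define

$$\theta:=\min_{C\in\mathcal C^t}\ \max_{x\in C}h(x),$$

and let $C$ attain the minimum. The set $\{x\in X^t:h(x)\ge\theta\}$ meets every member of $\mathcal C^t$. By Lemma 1(ii), it contains some $B\in\mathcal B^t$.

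Taking $y=h$ in Prop. 1 shows that a plausible transition changes a nominal update by at most $\eta\,\mathrm{sp}(h)$. Therefore

$$g+h(B)\ge1+\gamma\theta-\eta\,\mathrm{sp}(h),\qquad g+h(C)\le\gamma\theta+\eta\,\mathrm{sp}(h).$$

Subtracting gives $\mathrm{sp}(h)\ge1-2\eta\,\mathrm{sp}(h)$, that is,

$$\mathrm{sp}(h)\ \ge\ \frac1{1+2\eta}\ =\ \frac{1+\gamma}{(1+2\eta)(1+2^{-t})}\,H. \tag{6}$$

For a large enough constant $t$ and all small enough $\eta$, this exceeds $\rho H$. ∎

### C.2 Proof of Corollary 2

Use the same construction with $\gamma=1$ and $\eta<\lambda/\rho$. If the formula is satisfiable, then

$$\mathrm{OPT}_\lambda\ge\tfrac12-\tfrac\lambda2(1+2^{-t}).$$

For every admissible pair, the equation at $o$ gives $g\le\frac12+\eta\,\mathrm{sp}(h)$. If the formula is unsatisfiable, (6) then yields

$$g-\tfrac\lambda\rho\,\mathrm{sp}(h)\le\tfrac12-\frac{\lambda/\rho-\eta}{1+2\eta}.$$

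As $t\to\infty$ and $\eta\to0$, the difference between the two right-hand sides tends to $2\epsilon$. It thus exceeds $\epsilon$ for a large enough constant $t$ and all small enough $\eta$. The objective value of the returned pair then decides satisfiability. ∎

### C.3 Proof of Proposition 6

We reduce from Partition. Let $a_1,\dots,a_k$ be positive integers with sum $A$, and set $\delta:=1/(8Ak\lceil\rho\rceil)$. The states are $o,1,\dots,k$.

State $i$ has two actions, with rewards $\frac12\pm\frac{a_i}{2A}$. Under both, it moves to $o$ with probability $\delta$, and otherwise to a uniform state in $\{1,\dots,k\}$. State $o$ has reward $\frac12$. It moves to a uniform state in $\{1,\dots,k\}$ with probability $\delta$, and otherwise stays.

A deterministic policy is a sign vector $\sigma$. Let $e:=\sum_i\sigma_ia_i/(2Ak)$, and let $\bar h$ be the mean of its bias over $\{1,\dots,k\}$. The evaluation equations give

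$$\bar h-h(o)=\frac e{2\delta},\qquad h(i)-\bar h=\frac{\sigma_ia_i}{2A}-e.$$

If $\sigma$ splits the integers into two equal sums, then $e=0$ and $\mathrm{sp}(h)\le1$. Otherwise $|e|\ge1/(2Ak)$, so $\mathrm{sp}(h)\ge2\lceil\rho\rceil>\rho$. ∎
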